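# Multi-task Linear Bandits versus Multi-task Regression: A Dimension-free Equivalence and the Price of Greed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$ linear contextual bandit tasks, with $K$ random arms per round, whose regression vectors are related in an arbitrary way. For Gaussian arms we prove that this problem is equivalent to supervised multi-task regression. Every estimator designed for i.i.d. data can be run exactly inside a greedy policy. Conversely, every bandit policy can be turned into an estimator at the loss of a factor $O(\min\{K,\log KT\})$, simultaneously for all task matrices. For Gaussian perturbations of arbitrary mean vectors of norm at most $B$, we show that the Bayesian greedy policy is within a factor $O((B^2+\log KT)\log K)$ of the best policy, for every prior. These factors do not depend on the dimension, the horizon or the noise level, and there is no additive term. We also prove that exploring in some tasks for the benefit of others can gain a factor $\log K$, $B^2\log K$ or $\min\{K,\log T/\log\log T\}$. With enough tasks, the first bound is therefore tight up to $\log\log T$, and the second is tight when $B^2\gtrsim\log KT$. The main tool is geometric: in any dimension, an open set of Gaussian measure $\epsilon$ is likely to contain a unit-norm linear combination of $O(\log(1/\epsilon))$ independent Gaussian vectors.

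## 1 INTRODUCTION

In a linear contextual bandit, a learner repeatedly picks one of $K$ feature vectors (*arms*) and observes a noisy linear reward for that arm only. The chosen arm earns the reward, and it is also the design point from which the unknown regression vector is estimated. Exploration means giving up reward to obtain a better design.

In this paper we consider $T$ such tasks, played in parallel for $N$ rounds in dimension $d$. Joint learning matters most when $N\ll d$, so that no task can be solved on its own. Cella et al. (2023) treat the case in which the matrix of regression vectors has low rank. They insert a supervised estimator, trace norm regularization, into a policy which never explores, and obtain the minimax rate of regret. Their analysis is tied to one estimator and one notion of task relatedness, and much of it deals with the dependence that the policy creates in the data.

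Two general questions lie behind that result. Is there a statistical difference between multi-task bandits with random arms and supervised multi-task regression? When tasks are related in an arbitrary way, how much can be gained by exploring? We answer the first question for Gaussian arms, and the second for arms with Gaussian perturbations.

**Contributions.** Theorem 1 gives reductions in both directions between the bandit problem and the supervised problem. Theorem 2 bounds the *price of greed*, the largest ratio between the Bayesian regret of the greedy policy and that of the best policy. Both theorems are dimension-free and hold from the first round. Theorem 3 gives lower bounds, which show in particular that the price of greed grows with the number of tasks.

The upper bounds rest on two facts. First, $n$ greedy rounds with Gaussian arms can be rotated into exactly $n-1$ i.i.d. samples (Lemma 1). Second, a choice among $K$ Gaussian arms in each task is worth only $O(\log KT)$ i.i.d. samples per task, whatever the decision problem (Propositions 1 and 3).

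**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and trace norms. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\Phi$ is the normal distribution function. The expected maximum of $K$ independent standard normal variables is $\kappa_K\asymp\sqrt{\log K}$. The letters $c,C$ denote positive absolute constants which may change from line to line.

## 2 RELATED WORKS

Multi-task bandits with a low-rank task matrix were studied by Yang et al. (2021), Hu et al. (2021), Cella et al. (2023) and Lin et al. (2024), among others. For one task, Kannan et al. (2018) and Bastani et al. (2021) showed that random arms can replace exploration. Oh et al. (2021) and Sivakumar et al. (2020) extended this to sparse and norm-constrained parameters. These works analyze specific estimators.

The closest work is Raghavan et al. (2023). They consider one task, with mean vectors in the unit ball and Gaussian perturbations of size $\rho\le d^{-1/2}$. For every prior, they bound the regret of a batched Bayesian greedy policy by $Y R_0(N/Y)+\tilde O(1/N)$, where $R_0$ is the regret of any other policy and $Y=\mathrm{polylog}(d,N)/\rho^2\ge d$. We borrow their idea of simulating a competitor's rewards by linear combinations of observed rewards. Their batches must span $\mathbb R^d$, because they simulate an arbitrary prescribed arm. We only need an arm that is as informative as the competitor's, and we show that one lies in the span of far fewer observations.

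Singhvi et al. (2026) show that all policies learn at asymptotically the same speed under an isotropic Gaussian prior, when $K$ is fixed and $N$ is proportional to $d$. Arias-Castro et al. (2013) bound the benefit of adaptive designs for sparse vectors. Proposition 3 instead compares experiments over all priors and losses, in the spirit of Blackwell (1953).

Proposition 1 is related to the sampling theorems of Raz (1999) and Klartag and Regev (2011). The latter use hypercontractivity to show that a random subspace of dimension $d/2$ approximately preserves the measure of any spherical set of measure $e^{-cd^{1/3}}$, and this exponent is sharp. We ask only for a nonempty intersection, and reach sets whose measure is exponentially small in the number of random vectors. Our proof combines hypercontractivity with a density increment performed one vector at a time. Such increments appear in Frankl and Rödl (1987) and Etesami et al. (2020).

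## 3 PROBLEM SETTING

### 3.1 Multi-task Linear Contextual Bandits

Let $K\ge2$ and let $W=[w_1,\dots,w_T]\in\mathbb R^{d\times T}$ be unknown. In round $n$, a policy sees decision sets $\mathcal D_{1,n},\dots,\mathcal D_{T,n}$, picks $x_{t,n}\in\mathcal D_{t,n}$ for each task, and then observes
$$y_{t,n}=\langle x_{t,n},w_t\rangle+\eta_{t,n}.$$
Each choice may depend on all $T$ current decision sets, on the past, and on private randomness.

**Assumption 1 (Arms).** We have $\mathcal D_{t,n}=\{\mu_{t,n,k}+g_{t,n,k}:k\le K\}$, where the $g_{t,n,k}$ are i.i.d. with law $\gamma$. The tuples $(\mu_{t,n,k})_{k\le K}$ are independent of each other and of the $g$'s. Their law may depend on $t$ but not on $n$, and $\|\mu_{t,n,k}\|\le B$.

**Assumption 2 (Noise).** The $\eta_{t,n}$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the decision sets.

The case $B=0$ is called *Gaussian arms*. In general, Assumption 1 is the model of Raghavan et al. (2023) with independent perturbations, rescaled so that $B=1/\rho$. The means in a tuple may be asymmetric and dependent.

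The expected regret of a policy $\pi$ is
$$\overline R_\pi(N,W)=\sum_{n=1}^N\sum_{t=1}^T\mathbb E\Big[\max_{x\in\mathcal D_{t,n}}\langle x-x_{t,n},w_t\rangle\Big].$$
A *prior* is any law $\Pi$ for $W$ with $\mathbb E\|W\|_{\rm F}<\infty$; the matrix is drawn independently of the decision sets and the noise. A prior can encode low rank, joint sparsity, clusters or any other relation between tasks. We write $\overline R_\pi(N,\Pi)$ for the regret averaged over $\Pi$, and $\overline R^*(N,\Pi)$ for its infimum over policies.

### 3.2 Greedy Policies and Supervised Estimators

> **Algorithm 1: Greedy policy**
>
> **Require:** a fixed partition of the rounds into consecutive epochs.
>
> For each epoch:
> 1. Compute unit vectors $u_1,\dots,u_T$ from the data of the previous epochs.
> 2. In each round $n$ of the epoch and each task $t$, play $\arg\max_{x\in\mathcal D_{t,n}}\langle x,u_t\rangle$.

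The *Bayesian greedy policy* takes for $u_t$ the direction of the posterior mean of $w_t$, or any unit vector if that mean is zero. *Doubling epochs* end at rounds $1,2,4,8,\dots$. We denote by $\nu_{t,u}$ the law of the arm selected in task $t$ by the direction $u$.

A *passive sample* of task $t$ is a pair $(x,\langle x,w_t\rangle+\eta)$ with $x\sim\gamma$ and independent $\eta\sim\mathcal N(0,\sigma^2)$. For each $m\ge0$, an *estimator* $\widehat U$ maps $m$ independent passive samples per task to unit vectors $\hat u_1,\dots,\hat u_T$, possibly at random. Its risk is
$$\mathcal R_m(\widehat U,W)=\kappa_K\sum_{t=1}^T\mathbb E\big[\|w_t\|-\langle\hat u_t,w_t\rangle\big].$$
With Gaussian arms, this is the regret of one round played in the directions $\hat u_t$.

## 4 LEARNING FROM NON I.I.D. DATA

### 4.1 Greedy Data Contain i.i.d. Data

**Lemma 1.** *Let $B=0$, and let $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$ be the data of one task in an epoch of length $n$ with direction $u$. From $Xu$ and independent random signs, one can compute an $(n-1)\times n$ matrix $Q$ with orthonormal rows such that the following holds. For every $W$, and conditionally on the previous epochs, the rows of $(QX,Qy)$ are $n-1$ independent passive samples.*

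The proof, in Appendix A, uses a quantile transform and one reflection.

**Remark 1.** The usual substitute for Lemma 1 is restricted strong convexity, which cannot hold for all low-rank $W$ when $n<d$. Suppose that the basis vector $e_1\in\mathbb R^T$ lies in the row space of $W$, and take $v\ne0$ orthogonal to the $n$ arms played in task 1. Then $ve_1^\top$ belongs to the cone of Cella et al. (2023, Definition 1) and has empirical norm zero. Their Proposition 2 therefore needs a further hypothesis when $n<d$, and we do not use it.

### 4.2 The Hitting Condition

For $x_1,\dots,x_n\in\mathbb R^d$, define
$$\mathcal E(x_1,\dots,x_n)=\Big\{\sum_{i=1}^n a_ix_i:\ \|a\|=1\Big\}.$$
If $a$ depends only on the design, then $\sum_ia_iy_i$ is distributed exactly as a reward of the arm $\sum_ia_ix_i$. So $n$ observations allow one query at any point of $\mathcal E(x_1,\dots,x_n)$. The next definition measures how rich this set is.

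**Definition 1 (Hitting condition).** A law $\nu$ on $\mathbb R^d$ is *$(\alpha,h)$-hitting*, where $\alpha\ge0$ and $h\ge1$, if for every nonempty open $A\subseteq\mathbb R^d$, every $n\ge1$, and $x_1,\dots,x_n$ i.i.d. with law $\nu$,
$$\mathbb P\big(\mathcal E(x_1,\dots,x_n)\cap A=\emptyset\big)\le\frac{e^{\alpha-n/h}}{\gamma(A)}.$$

**Proposition 1.** *There is an absolute constant $\lambda\in(0,1]$ such that, in every dimension, $\gamma$ is $(1,1/\lambda)$-hitting.*

Thus $O(\log(1/\gamma(A)))$ vectors suffice to reach a small set $A$, whereas one must wait for about $1/\gamma(A)$ vectors before one of them falls in $A$. Half-spaces show that the logarithm is necessary.

*Proof Sketch.* Let $\gamma(A)=e^{-\beta}$. By hypercontractivity, $32\beta$ vectors succeed with probability at least $e^{-\beta/8}$. We build a successful tuple one vector at a time. Each step requires hitting a new set, and the total difficulty of these sets is a fraction of $\beta$, so an induction closes. The full proof is in Appendix B.

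**Proposition 2.** *For every task $t$ and unit vector $u$, the law $\nu_{t,u}$ is $(C(1+B^2),C\log K)$-hitting. If $B=0$, it is $(C,C)$-hitting.*

*Proof Sketch.* The means of the selected arms may be linearly independent, so linear combinations cannot cancel them. We first make them orthogonal and of equal length. We then absorb them by prescribing the singular values of a smaller design matrix. The full proof is in Appendix C.

### 4.3 The Value of Choosing an Arm

A *decision problem* is a nonempty family $\mathcal L$ of Borel losses $L(W)\ge0$, one for each decision, all bounded by a common multiple of $1+\|W\|_{\rm F}$. Let
$$\ell_0(\Pi)=\inf_{L\in\mathcal L}\int L\,d\Pi,\qquad \ell_j(\Pi)=\inf_\pi\mathbb E\,\ell_0(\Pi^\pi_j),$$
where $\Pi^\pi_j$ is the posterior after $j$ rounds of $\pi$. Thus $\ell_j$ is the best risk attainable after $j$ rounds of pure exploration.

For laws $\nu=(\nu_1,\dots,\nu_T)$, let $\mathcal B^\nu_n(\Pi)$ be the expectation of $\ell_0$ at the posterior given $n$ observations per task, with arms drawn independently from $\nu_t$. Let $J_m$ be a binomial variable with parameters $m$ and $1/2$.

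**Proposition 3.** *Suppose that each $\nu_t$ is $(\alpha,h)$-hitting. There is a positive integer*
$$b\le Ch(\alpha+B^2+\log KT),$$
*depending only on $\alpha,h,B,K,T$, such that for every decision problem, every prior, and all integers $m\ge0$ and $n\ge mb$,*
$$\mathcal B^\nu_n(\Pi)\le2\,\mathbb E\,\ell_{J_m}(\Pi).\tag{1}$$
*If $B=0$, a single $b\le C\min\{K,\log KT\}$ works whenever each $\nu_t$ is $\gamma$ or one of the laws $\nu_{t,u}$.*

*Proof Sketch.* The information gained from an arm is a nonnegative function of that arm. By the hitting condition, $\mathcal E$ meets each superlevel set of this function almost as often as a decision set does. Hence a short block of samples yields at least half the gain of an optimally played round. The full proof is in Appendix D.

## 5 MULTI-TASK BANDITS VIA SUPERVISED LEARNING

### 5.1 Main Results

Assumptions 1 and 2 hold throughout.

**Theorem 1 (Equivalence).** *Let $B=0$.*

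*(a) For every estimator $\widehat U$ and every choice of epochs, there is a greedy policy whose expected regret in round $n$ equals $\mathcal R_{m(n)}(\widehat U,W)$ for all $W$. Here $m(n)$ is the total length of the epochs completed before round $n$, minus their number. In particular, epochs of length two give*
$$\overline R(N,W)\le2\sum_{m<N}\mathcal R_m(\widehat U,W).$$

*(b) For every policy $\pi$ and horizon $N$, there is an estimator $\widehat U$ such that*
$$\sum_{m<N}\mathcal R_m(\widehat U,W)\le C\min\{K,\log KT\}\,\overline R_\pi(N,W)\qquad\text{for all }W\in\mathbb R^{d\times T}.$$

Consequently, over any class of task matrices, the minimax regret and the minimax cumulative supervised risk agree up to a factor $C\log KT$. Moreover, every policy is matched up to this factor, on all instances at once, by a greedy policy.

**Theorem 2 (Upper bound on the price of greed).** *There is a positive integer $\Lambda$, depending only on $B,K,T$, with*
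$$\Lambda\le C(B^2+\log KT)\log K,\qquad\text{and}\qquad\Lambda\le C\min\{K,\log KT\}\ \text{ if }B=0,$$
*such that for all $d,N,\sigma$ and every prior, the Bayesian greedy policy with doubling epochs satisfies*
$$\overline R_{\rm greedy}(N,\Pi)\le4\Lambda\,\overline R^*(\lceil N/\Lambda\rceil,\Pi)\le4\Lambda\,\overline R^*(N,\Pi).$$
*If $B=0$, the same holds with epochs of length two.*

*Proof Sketch of Theorems 1 and 2.* Lemma 1 gives Theorem 1(a). For the rest, apply Proposition 3 with the one-round regret as the loss. No policy has regret below $\ell_j$ in round $j+1$, so summing (1) compares cumulative regrets. A minimax argument removes the prior in Theorem 1(b). The details are in Appendix E.

**Theorem 3 (Lower bound on the price of greed).** *In each case below there is an instance with $d\le2$, and a horizon $N$, such that the Bayesian greedy policy satisfies*
$$\overline R_{\rm greedy}(N,\Pi)\ge c\Lambda_0\,\overline R^*(N,\Pi)>0$$
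*for every choice of epochs, including epochs of length one.*

*(a) $B=0$, $T\ge\max\{16,\log^4K\}$ and $\Lambda_0=\min\{K,\ \log K+\log T/\log\log T\}$.*

*(b) $B\ge\sqrt{2\log K}$, $\Lambda_0=B^2\log K$ and $T\ge\Lambda_0^4$.*

*Proof Sketch.* Many tasks with weak signals share an unknown sign, and together they account for most of the regret. The sign can be learned quickly from a few other tasks, but only through arms that are poor choices in those tasks. The full proof is in Appendix F.

### 5.2 Result Discussion

**Tightness.** For Gaussian arms, the price of greed has order $\log K$ when $\log^4K\le T\le K^{O(1)}$. It then grows with the number of tasks, and has order $K$ once $\log T\ge K\log K$. In between, the bounds differ by at most a factor $C\log\log T$. The factor in Theorem 1(b) is tight in the same sense, since any improvement would carry over to the Bayesian greedy policy through Lemma 1. For $B\ge\sqrt{2\log K}$, the price has order $B^2\log K$ when $(B^2\log K)^4\le T\le e^{O(B^2)}$.

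**Transfer of Supervised Guarantees.** With epochs of lengths $1,2,3,\dots$, Theorem 1(a) has $m(n)=n-O(\sqrt n)$. Supervised guarantees therefore transfer with only a vanishing fraction of the samples lost. As an illustration, Cella et al. (2023) ask for a policy which needs neither the rank nor the noise level. For Gaussian arms this becomes a short computation with i.i.d. data.

**Corollary 1.** *Let $B=0$. There is a polynomial-time greedy policy, based on trace norm regularization and using only $d,T,K$, whose regret is at most*
$$C\big(\sigma+\max_t\|w_t\|\big)\sqrt{rT(d+T)N\log K}$$
*for every $N\ge1$ and every $W$ of rank $r$.*

**Comparison to SOTA Approaches.** For one task with independent perturbations, Theorem 2 removes from the bound of Raghavan et al. (2023) the restriction $\rho\le d^{-1/2}$, the factors $\mathrm{polylog}(d,N)$ and the additive term. It uses doubling epochs in place of their fixed batches. Their factor is at least $d$, so their bound is no better than linear regret when $N\le d$. Theorem 2 also covers arms $\Sigma_t^{1/2}(\mu+g)$ with any $\Sigma_t\succ0$, through the substitution $w_t\mapsto\Sigma_t^{1/2}w_t$. The eigenvalues of $\Sigma_t$ do not enter the bound, and the policy need not know them.

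## 6 LIMITATIONS AND FUTURE WORK

We have shown that multi-task bandits with Gaussian arms reduce to supervised learning in every dimension, and we have determined how much exploration can gain.

The proofs use Gaussian noise and Gaussian perturbations, so they do not cover all the sub-Gaussian arms of Cella et al. (2023). The upper bounds do not cover the policy which refits after every round. Posterior means can be hard to compute, and the estimator in Theorem 1(b) is only shown to exist. We have not optimized the constants, which are large.

It remains to close the $\log\log T$ gap, and to find the exact order of the price of greed for few tasks and for small positive $B$. Tasks which arrive sequentially are another natural direction.

# APPENDIX

The appendix contains the complete proofs.

- Appendix A proves Lemma 1.
- Appendices B and C prove the hitting condition for Gaussian vectors and for greedily selected arms.
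- Appendix D proves Proposition 3.
- Appendix E proves Theorems 1 and 2 and Corollary 1.
- Appendix F proves Theorem 3.

Besides Gaussian concentration for Lipschitz functions, we use four standard facts.

- **(F1)** If $Z,Z'\sim\gamma$ are jointly Gaussian with cross-covariance $\varrho I$, then $\mathbb P(Z\in A,Z'\in A)\le\gamma(A)^{2/(1+|\varrho|)}$. This is hypercontractivity (Nelson, 1973).
- **(F2)** A $k\times p$ standard Gaussian matrix with $k\le p$ has expected operator norm at most $\sqrt p+\sqrt k$. With probability at least $1-2e^{-s^2/2}$, all its singular values are within $\sqrt k+s$ of $\sqrt p$ (Davidson and Szarek, 2001).
- **(F3)** The empirical law of the singular values of a $p\times p$ standard Gaussian matrix, divided by $\sqrt p$, converges in probability to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ (Marchenko and Pastur, 1967).
- **(F4)** The maximum of $K$ independent standard normal variables has variance at most $\min\{1,C/\log(K+1)\}$ (see Chatterjee, 2014).

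## A PROOF OF LEMMA 1

Condition on the previous epochs. The selected index depends only on the components of the arms along $u$. Hence
$$X=\xi u^\top+G,\qquad y=Xw_t+\eta,$$
where $\xi$, $G$ and $\eta$ are independent. The $\xi_i$ are i.i.d. maxima of $K$ standard normal variables, and the rows of $G$ are i.i.d. standard Gaussian in $u^\perp$.

For $s\ge0$, put $p=\Phi(s)$ and $q=1-p$. Then
$$\mathbb P(|\xi_i|\le s)=p^K-q^K\le(p-q)(p+q)^{K-1}=\Phi(s)-\Phi(-s).$$
So the increasing map $\psi$ which transports the law of $|\xi_i|$ to that of $|\mathcal N(0,1)|$ satisfies $\psi(s)\le s$.

With independent signs $\varepsilon_i$, put $v_i=\varepsilon_i\psi(|\xi_i|)$ for $i<n$. Then $v\sim\mathcal N(0,I_{n-1})$ and $\|v\|\le\|\xi\|$. Take a reflection, or the identity, which sends $\xi$ to $\big(v,\sqrt{\|\xi\|^2-\|v\|^2}\big)$. Let $Q$ consist of its first $n-1$ rows.

Given $(\xi,\varepsilon)$, the rows of $QG$ are i.i.d. standard Gaussian in $u^\perp$, and $Q\eta\sim\mathcal N(0,\sigma^2I_{n-1})$ is independent of them. This conditional law does not depend on $(\xi,\varepsilon)$. Therefore $QX=vu^\top+QG$ is a standard Gaussian matrix independent of $Q\eta$, and $Qy=QXw_t+Q\eta$. ∎

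## B PROOF OF PROPOSITION 1

Let $g_1,g_2,\dots$ be i.i.d. with law $\gamma$. For a nonempty open set $A$, put
$$\beta(A)=\log\frac1{\gamma(A)},\qquad\tau(A)=\inf\{n\ge1:\mathcal E(g_1,\dots,g_n)\cap A\ne\emptyset\}.$$

### B.1 Preliminary result

**Lemma 2.** *For every $n\ge1$, we have $\mathbb P(\tau(A)\le n)\ge\frac12e^{-2\beta(A)^2/n}$.*

*Proof.* Write $\beta=\beta(A)$. Let $a,a'$ be independent and uniform on $\{\pm n^{-1/2}\}^n$, and set
$$F=e^\beta\,\mathbb P_a\Big(\sum_ia_ig_i\in A\Big).$$
Then $\mathbb EF=1$. By (F1) with $\varrho=\langle a,a'\rangle$,
$$\mathbb EF^2\le\mathbb E\,e^{2\beta|\langle a,a'\rangle|}\le2\cosh(2\beta/n)^n\le2e^{2\beta^2/n}.$$
Finally, $\mathbb P(\tau(A)\le n)\ge\mathbb P(F>0)\ge1/\mathbb EF^2$. ∎

### B.2 Main proof

Put $\theta=1/600$ and $\beta_0=\log600<6.4$. Choose $\lambda\in(0,1]$ so that a geometric variable $\tau_0$ with success probability $e^{-12}$ satisfies $\mathbb Ee^{\lambda\tau_0}\le e^\theta$. We prove that
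$$\mathbb Ee^{\lambda\tau(A)}\le\exp\big(\theta+(\beta(A)-\beta_0)_+\big)\tag{2}$$
for all nonempty open $A$. The proposition then follows from Markov's inequality.

We use induction on $\lceil\beta(A)\rceil$. If $\beta(A)\le12$, then (2) holds because $\tau(A)$ is at most the first index with $g_i\in A$.

Now let $\beta=\beta(A)>12$ and $n=\lceil32\beta\rceil$, so that $\theta n\le\beta/16$. Consider the open set
$$S=\{(z_1,\dots,z_n):\mathcal E(z_1,\dots,z_n)\cap A\ne\emptyset\}.$$
Let $H_i(z_1,\dots,z_i)$ be the probability that a tuple lies in $S$ when its first $i$ vectors are $z_1,\dots,z_i$ and the others are i.i.d. with law $\gamma$. Each $H_i$ is lower semicontinuous by Fatou's lemma. Lemma 2 gives
$$H_0\ge\tfrac12e^{-\beta/16}\ge e^{-\beta/8}.$$

**Choosing the next vector.** Suppose that $z_1,\dots,z_{i-1}$ have been chosen with $H_{i-1}(z_1,\dots,z_{i-1})>0$. The function
$$\phi(z)=\frac{H_i(z_1,\dots,z_{i-1},z)}{H_{i-1}(z_1,\dots,z_{i-1})}$$
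has $\gamma$-mean one. There is a rational $s_i\ge0$ such that the open set $A_i=\{\phi>e^{s_i-\theta}\}$ satisfies
$$\gamma(A_i)\ge\theta e^{-2s_i}.\tag{3}$$
Otherwise, right continuity would give $\gamma(\phi>e^{s-\theta})\le\theta e^{-2s}$ for all real $s\ge0$, and then
$$1=\int_0^\infty\gamma(\phi>x)\,dx\le e^{-\theta}+\int_0^\infty\theta e^{-2s}e^{s-\theta}\,ds=e^{-\theta}(1+\theta)<1.$$

Read unused vectors from the sequence $(g_j)$ until their unit-norm combinations meet $A_i$. Let $\tau_i$ be the number read, and let $z_i\in A_i$ be such a combination. To make the choices measurable, take the first admissible rational and the first admissible coefficient vector from fixed countable dense lists.

**Bounding the total cost.** Step $i$ multiplies $H$ by more than $e^{s_i-\theta}$, and $H$ never exceeds one. Hence, on every trajectory,
$$\sum_is_i\le\log(1/H_0)+\theta n\le3\beta/16.\tag{4}$$
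By (3) and (4),
$$\beta(A_i)\le\beta_0+2s_i\le6.4+3\beta/8<\beta-1.$$
The induction hypothesis applies conditionally on the earlier steps, and gives $\mathbb E[e^{\lambda\tau_i}\mid\text{earlier steps}]\le e^{\theta+2s_i}$. Thus $\mathbb E\exp\sum_i(\lambda\tau_i-\theta-2s_i)\le1$. Using (4) again,
$$\mathbb Ee^{\lambda\sum_i\tau_i}\le e^{\theta n+3\beta/8}\le e^{7\beta/16}\le e^{\beta-\beta_0}.$$

At the end $H_n>0$, which means that $(z_1,\dots,z_n)\in S$. So a unit-norm combination of the $z_i$ lies in $A$. The $z_i$ are themselves unit-norm combinations of disjoint blocks of the $g_j$. Therefore $\tau(A)\le\sum_i\tau_i$, which proves (2). ∎

## C PROOF OF PROPOSITION 2

If $Q$ has orthonormal rows, every unit-norm combination of the rows of $QX$ is a unit-norm combination of the rows of $X$. The case $B=0$ thus follows from Lemma 1 and Proposition 1.

### C.1 Absorbing orthogonal means

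**Lemma 3.** *There is an absolute constant $p_0$ with the following property. Let $p\ge p_0$, $1\le k\le p/100$ and $0\le s\le\sqrt p/10$. Let $Z=M+G$ have $p$ rows, where $M$ is deterministic, $MM^\top=s^2I_p$, and $G$ is standard Gaussian. From $Z$ and independent randomness, one can construct a standard Gaussian matrix $\Gamma$ with $k$ rows such that, with probability at least $1-4e^{-p/200}$, we have $\Gamma=QZ$ for some $Q$ with orthonormal rows.*

*Proof.* If $s=0$, take $k$ rows of $Z$. Otherwise, a fixed rotation of the columns gives $Z=[Z_1,Z_2]$ with $Z_1=sI_p+G_1$, where $G_1$ and $Z_2$ are independent standard Gaussian matrices.

The law of $Z_1$ is invariant under orthogonal conjugation, and hence so is that of $Z_1^\top Z_1$. After randomizing the signs of the singular vectors, we can write
$$Z_1=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_p)\,V^\top,\qquad\sigma_1\ge\dots\ge\sigma_p,$$
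with $V$ Haar distributed and independent of the $\sigma_j$.

Independently, draw the singular values $\omega_1,\dots,\omega_k$ of a $k\times p$ standard Gaussian matrix, and a Haar orthogonal $k\times k$ matrix $O$. Let $\Omega$ be the event that
$$\sigma_{p+1-k}\le0.8\sqrt p\le\omega_j\le1.2\sqrt p\le\sigma_k\qquad\text{for all }j\le k.$$
The limit law in (F3) gives mass more than $0.1$ to each of $[0,0.5]$ and $[1.5,2]$. For $p\ge p_0$, the $k$-th smallest singular value of $G_1$ therefore has median at most $0.5\sqrt p$, and the $k$-th largest has median at least $1.5\sqrt p$. Singular values are 1-Lipschitz functions of the matrix, and adding $sI_p$ moves them by at most $0.1\sqrt p$. Gaussian concentration and (F2) give $\mathbb P(\Omega^c)\le4e^{-p/200}$.

On $\Omega$, choose angles $\varphi_j$ with $\sigma_j^2\cos^2\varphi_j+\sigma_{p+1-j}^2\sin^2\varphi_j=\omega_j^2$. Let $Q_0$ have the orthonormal rows
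$$\cos\varphi_j\,U_j+\sin\varphi_j\,U_{p+1-j},\qquad j\le k,$$
where $U_j$ is the $j$-th column of $U$. Then $Q_0Z_1=\mathrm{diag}(\omega)JV^\top$, where $J$ has orthonormal rows and depends only on the $\sigma_j$ and $\omega_j$. Outside $\Omega$, set $Q_0=J=[I_k,0]$. Define
$$\Gamma=\big[\,O\,\mathrm{diag}(\omega)JV^\top,\ OQ_0Z_2\,\big].$$
The matrix $JV^\top$ is uniform among matrices with orthonormal rows, and is independent of $(O,\omega)$. So the first block is standard Gaussian. The second block is standard Gaussian conditionally on everything except $Z_2$. On $\Omega$ we have $\Gamma=OQ_0Z$. ∎

### C.2 Main proof

We may assume $n\ge C_1(1+B^2)\log K$ for a large absolute constant $C_1$. For smaller $n$ the claim is trivial once the constant in $\alpha$ is large enough.

Write the selected arms as
$$x_i=\zeta_iu+m_i+g_i^\perp,$$
where $m_i$ and $g_i^\perp$ are the projections on $u^\perp$ of the selected mean and of its perturbation. The $g_i^\perp$ are i.i.d. standard Gaussian in $u^\perp$. They are independent of all means and of all components along $u$.

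**Regular rounds.** As in Kannan et al. (2018), condition on the means, the selected indices, and the components along $u$ of the unselected arms. The $\zeta_i$ are then independent. Each is a shift of a standard normal variable conditioned to exceed a threshold $\vartheta_i$, so its density is at most $1+\max\{\vartheta_i,0\}$.

Call round $i$ *regular* if $\vartheta_i\le2\sqrt{\log K}$, and put $D=1+2\sqrt{\log K}$. The threshold is at most the largest of the $K$ perturbations along $u$. So the rounds are regular independently, each with probability at least $1-1/K\ge1/2$.

Let $p=\lfloor n/7\rfloor$. Except with probability $e^{-n/18}$, there are at least $n/3\ge2p+4$ regular rounds. Keep the first $2p+4$, and write their design as $X=\zeta u^\top+M+G$.

**Equalizing the means.** Let $\lambda_1\ge\dots\ge\lambda_{2p+4}$ be the eigenvalues of $MM^\top$, and put $s^2=\lambda_{p+2}$. The trace is at most $(2p+4)B^2$, so $s^2\le2B^2$.

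For $i\le p+2$, the plane spanned by eigenvectors $i$ and $2p+5-i$ contains a unit vector $f_i$ with $\|M^\top f_i\|=s$. These planes are mutually orthogonal and invariant under $MM^\top$. The span $E$ of the $f_i$ therefore has dimension $p+2$, and
$$\|M^\top q\|=s\|q\|\qquad\text{for all }q\in E.\tag{5}$$

**The component along $u$.** Let $F$ be the matrix with rows $f_i$. By the Cauchy–Binet formula, one of its maximal minors has absolute value at least $2^{-(p+2)}$. Conditioning on the coordinates of $\zeta$ outside this minor shows that $F\zeta$ has density at most $(2D)^{p+2}$. A ball of radius $a\sqrt m$ in $\mathbb R^m$ has volume at most $(5a)^m$. Hence
$$\mathbb P\big(\|F\zeta\|\le\sqrt p/(20D)\big)\le2^{-p}.$$

Put $k=\lfloor p/(1600D^2)\rfloor$, so that $k\ge\max\{2,cn/\log K\}$. Let $\chi$ be the norm of an independent $\mathcal N(0,I_k)$ vector. Except with probability $2^{-p}+e^{-k/2}$, we have $\chi\le2\sqrt k\le\|F\zeta\|$.

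On this event, choose a unit vector $q_0\in E$ with $\langle q_0,\zeta\rangle=\chi$. Also choose orthonormal $q_1,\dots,q_p\in E$ orthogonal to both $q_0$ and $\zeta$. These choices do not depend on $G$.

**Combining everything.** Condition also on $\zeta$ and $\chi$. By (5), the vectors $X^\top q_1,\dots,X^\top q_p\in u^\perp$ are the rows of a matrix as in Lemma 3. The lemma produces independent standard Gaussian vectors $z_1,\dots,z_{k-1}$ in $u^\perp$. Independently of them,
$$z_0:=X^\top q_0=\chi u+M^\top q_0+g_0,$$
with $g_0$ standard Gaussian in $u^\perp$. Except with probability $4e^{-p/200}$, we have $\mathcal E(z_0,\dots,z_{k-1})\subseteq\mathcal E(x_1,\dots,x_n)$.

Let $\delta(\chi)$ be the conditional probability that $\mathcal E(\chi u+g_0,z_1,\dots,z_{k-1})$ misses $A$. The rows of a $k\times d$ standard Gaussian matrix can be rotated so that only the first has a component along $u$, and this produces exactly such a configuration. Proposition 1 thus gives $\mathbb E\delta(\chi)\le e^{1-\lambda k}/\gamma(A)$.

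For a standard Gaussian vector $g$, a fixed vector $m$ and a Borel set $S$, the Cauchy–Schwarz inequality gives
$$\mathbb P(m+g\in S)\le e^{\|m\|^2/2}\,\mathbb P(g\in S)^{1/2}.\tag{6}$$
Apply (6) to the shift $M^\top q_0$, whose squared norm is at most $2B^2$, and then use Jensen's inequality. We obtain
$$\mathbb P\big(\mathcal E(x_1,\dots,x_n)\cap A=\emptyset\big)\le e^{-n/18}+2^{-p}+e^{-k/2}+4e^{-p/200}+e^{B^2}\Big(\frac{e^{1-\lambda k}}{\gamma(A)}\Big)^{1/2}.$$
The right side is at most $Ce^{B^2-cn/\log K}/\gamma(A)$. ∎

## D PROOF OF PROPOSITION 3

### D.1 Preliminary results

Extend $\ell_0$ to finite measures by the same formula. Under $W$, the $j$-round history $H$ of a policy $\pi$ has density
$$f_H(W)=\prod_{t,\,n\le j}\varphi_\sigma(y_{t,n}-\langle x_{t,n},w_t\rangle)$$
with respect to a measure $m_\pi$ which does not depend on $W$. Here $\varphi_\sigma$ is the noise density. Therefore
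$$\ell_j(\Pi)=\inf_\pi\int\ell_0(f_H\Pi)\,m_\pi(dH).$$

Since $\ell_0$ is an infimum of linear functionals, this formula has two consequences. First, $\ell_j$ is Lipschitz for the distance $\int(1+\|W\|_{\rm F})\,d|\Pi-\Pi'|$. Second, for any random posterior $\Pi'$ with mean $\Pi$,
$$\mathbb E\,\ell_j(\Pi')\le\ell_j(\Pi).\tag{7}$$

Fix $j$ and $\Pi$. For $x=(x_1,\dots,x_T)$, let $\Pi^{x,y}$ be the posterior after one reward from the arm $x_t$ in each task. Define the gain
$$\psi(x)=\ell_j(\Pi)-\mathbb E_y\,\ell_j(\Pi^{x,y}).$$
By (7), $\psi$ is nonnegative and bounded. By the Lipschitz property and dominated convergence, it is continuous.

After its first round, a policy continues as a policy for the posterior. Hence, for fresh decision sets $\mathcal D_t$,
$$\ell_{j+1}(\Pi)\ge\ell_j(\Pi)-\mathbb E\max_{\mathcal D_1\times\dots\times\mathcal D_T}\psi.\tag{8}$$

### D.2 Main proof

**Comparing random sets.** Let $\upsilon_1,\dots,\upsilon_T$ be i.i.d. uniform on $(0,1)$, independent of everything else. Put
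$$n_t=\Big\lceil h\Big(\alpha+B^2+\log\frac{2K^2T}{\upsilon_t^2}\Big)\Big\rceil.$$
Let $\mathcal E_t$ be the set of unit-norm combinations of $n_t$ independent draws from $\nu_t$. These sets are independent across tasks. We claim that for every open $A$,
$$\mathbb P(\mathcal E_t\cap A\ne\emptyset)\ge\Big(1-\frac1{2T}\Big)\mathbb P(\mathcal D_t\cap A\ne\emptyset).\tag{9}$$
Let $q=\mathbb P(\mathcal D_t\cap A\ne\emptyset)$, and assume $q>0$. By (6), $q\le Ke^{B^2/2}\gamma(A)^{1/2}$. The event $\{\upsilon_t\le q\}$ has probability $q$. On it, the hitting condition bounds the conditional probability of missing $A$ by
$$\frac{e^{-B^2}q^2}{2K^2T\,\gamma(A)}\le\frac1{2T}.$$
This proves (9).

**One round.** Replace $\mathcal D_t$ by $\mathcal E_t$, one task at a time. Conditionally on the compact sets of the other tasks, maximizing $\psi$ over them leaves a continuous nonnegative function of $x_t$. Integrate (9) over its strict superlevel sets. After all $T$ replacements,
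$$\mathbb E\max_{\prod_t\mathcal E_t}\psi\ge\Big(1-\frac1{2T}\Big)^T\mathbb E\max_{\prod_t\mathcal D_t}\psi\ge\frac12\,\mathbb E\max_{\prod_t\mathcal D_t}\psi.\tag{10}$$

Let $n^*=\max_tn_t$. For a function $\ell$ of the prior, let $\mathcal P\ell(\Pi)$ be the expectation of $\ell$ at the posterior after $n^*$ observations per task with designs drawn from $\nu$.

Given the designs, fix any $x\in\prod_t\mathcal E_t$. Unit-norm combinations of the observed rewards give one exact reward for each $x_t$. By (7), the remaining data can only decrease the expectation of $\ell_j$. Thus $\mathcal P\ell_j(\Pi)\le\ell_j(\Pi)-\mathbb E\max_{\prod_t\mathcal E_t}\psi$. With (8) and (10), this gives, at every prior,
$$\mathcal P\ell_j\le\tfrac12(\ell_j+\ell_{j+1}).$$

**Iterating.** The operator $\mathcal P$ is linear and monotone, so $\mathcal P^m\ell_0\le\mathbb E\,\ell_{J_m}$. Also $\mathcal P^m\ell_0=\mathbb E\,\mathcal B^\nu_{S_m}$, where $S_m$ is a sum of $m$ independent copies of $n^*$.

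Set $b=2\lceil\mathbb En^*\rceil$. Since $\mathbb E\max_t\log(1/\upsilon_t)\le1+\log T$, this has the stated size. If $n\ge mb$, Markov's inequality gives $\mathbb P(S_m\le n)\ge1/2$. By (7), $\mathcal B_n^\nu$ is nonincreasing in $n$. Therefore $\mathcal B^\nu_n\le2\,\mathbb E\,\mathcal B^\nu_{S_m}$, which proves (1).

Finally, let $B=0$. Propositions 1 and 2 give $b\le C\log KT$. Alternatively, take $n_t=K+1$. Then $\mathcal E_t$ contains $K$ independent standard Gaussian vectors, either directly or by Lemma 1. So (9) holds again, and $b=2(K+1)$ also works. ∎

## E PROOFS OF THEOREMS 1 AND 2

Let $V_t(w)=\mathbb E\max_{x\in\mathcal D_t}\langle x,w\rangle$, and let $\bar x_t(u)$ be the mean of $\nu_{t,u}$. Consider the decision problem whose decisions are tuples of unit vectors, with losses
$$L_{u_1,\dots,u_T}(W)=\sum_t\big(V_t(w_t)-\langle\bar x_t(u_t),w_t\rangle\big).$$
Then $\ell_0(\Pi)=\sum_t\big(\mathbb E_\Pi V_t(w_t)-V_t(\mathbb E_\Pi w_t)\big)$, and the Bayesian greedy choice attains this value.

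Given its first $j$ rounds, any policy has expected regret at least $\ell_0(\Pi_j^\pi)$ in round $j+1$. Hence $\sum_{j<M}\ell_j(\Pi)\le\overline R^*(M,\Pi)$. Since $J_m\le m$ and $\sum_{m\ge0}\mathbb P(J_m=j)=2$, we get for all positive integers $a$ and $N$
$$\sum_{n=0}^{N-1}2\,\mathbb E\,\ell_{J_{\lfloor n/a\rfloor}}(\Pi)\le4a\sum_{j<\lceil N/a\rceil}\ell_j(\Pi)\le4a\,\overline R^*(\lceil N/a\rceil,\Pi).\tag{11}$$

### E.1 Proof of Theorem 1

(a) Apply Lemma 1 to each task at the end of each epoch. Given the past, the tasks are independent, and the new samples have a law which does not depend on the past. So the pool available before round $n$ consists of $m(n)$ independent passive samples per task. Play in the directions which $\widehat U$ computes from this pool. The arm selected by $u$ has mean $\kappa_Ku$, and $V_t(w)=\kappa_K\|w\|$. The expected regret in round $n$ is therefore $\mathcal R_{m(n)}(\widehat U,W)$.

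(b) Let $b\le C\min\{K,\log KT\}$ be given by Proposition 3 with $\nu_t=\gamma$. By (1) and (11), the Bayes estimator of any finitely supported prior satisfies $\int\Delta(\widehat U,W)\,d\Pi\le0$, where
$$\Delta(\widehat U,W)=\sum_{m<N}\mathcal R_m(\widehat U,W)-4b\,\overline R_\pi(N,W).$$

Consider deterministic estimators whose outputs $\hat u_t$ lie in the closed unit ball. For each $m<N$, the sample law under any $W$ has a density with respect to the sample law under $W=0$. These estimators thus form a convex, weak-$*$ compact subset of a finite product of $L^\infty$ spaces. Each $\Delta(\cdot,W)$ is affine and continuous on this set.

By the minimax theorem, for any finite set of matrices there is one estimator with $\Delta\le0$ on that set. By compactness, there is one with $\Delta\le0$ for all $W$. Finally, replace each output by a random unit vector with the same mean. This leaves the risks unchanged. ∎

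### E.2 Proof of Theorem 2

Let $b$ be given by Propositions 2 and 3, and put $\Lambda=4b$. Fix a round $n$ and let $m=\lfloor(n-1)/\Lambda\rfloor$. We show that the expected regret in this round is at most $2\,\mathbb E\,\ell_{J_m}(\Pi)$. For $n=1$ it equals $\ell_0(\Pi)$.

For $n\ge2$, the last completed doubling epoch has length $n'\ge n/4\ge mb$. Condition on the history before that epoch, and let $\Pi'$ be the posterior at that time. The directions $u_t$ used in the epoch are now fixed. Its arms are independent draws from $\nu_t=\nu_{t,u_t}$, independent of $W$. By (1) and (7), the expected regret in round $n$ is
$$\mathbb E\,\mathcal B^\nu_{n'}(\Pi')\le2\,\mathbb E\,\ell_{J_m}(\Pi')\le2\,\mathbb E\,\ell_{J_m}(\Pi).$$

If $B=0$ and the epochs have length two, Lemma 1 extracts $\lfloor(n-1)/2\rfloor\ge mb$ independent passive samples per task from the completed epochs. By (7), the expected regret is at most the Bayes risk given these samples. Proposition 3 then gives the same bound.

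In both cases, (11) with $a=\Lambda$ completes the proof. ∎

### E.3 Proof of Corollary 1

We use a normalized version of the estimator of Koltchinskii et al. (2011). Given $m\ge3$ passive samples $(X_t,y_t)$ per task, let $Z$ have columns $X_t^\top y_t/\|y_t\|$. Put
$$\widehat A=\arg\min_A\ \tfrac12\|Z-A\|_{\rm F}^2+\lambda_0\|A\|_*,\qquad\lambda_0=2(\sqrt d+\sqrt T).$$
This soft-thresholds the singular values of $Z$ at $\lambda_0$. Let $\hat u_t$ be the direction of the column $\hat a_t$, or any unit vector if $\hat a_t=0$. We may assume $r\ge1$.

Write $v_t^2=\sigma^2+\|w_t\|^2$ and $D_t=\|y_t\|/v_t^2$. Conditionally on the responses, $Z=A+\Xi$, where $A$ has columns $a_t=D_tw_t$ and rank $r$. The columns of $\Xi$ are independent with laws $\mathcal N(0,I-w_tw_t^\top/v_t^2)$. These covariances are at most the identity, so (F2), Jensen's inequality and concentration give $\mathbb P(\|\Xi\|_{\rm op}>\lambda_0)\le e^{-(d+T)/2}$.

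We always have $\|\widehat A-A\|_{\rm op}\le\lambda_0+\|\Xi\|_{\rm op}$. When $\|\Xi\|_{\rm op}\le\lambda_0$, the matrix $\widehat A$ has rank at most $r$, so $\|\widehat A-A\|_{\rm F}^2\le8r\lambda_0^2$. By Cauchy–Schwarz, the complementary event contributes at most $C(d+T)^2e^{-(d+T)/4}$ to the expectation. Hence $\mathbb E\|\widehat A-A\|_{\rm F}^2\le Cr(d+T)$.

Next, $\|w_t\|-\langle\hat u_t,w_t\rangle\le2\|\hat a_t-a_t\|/D_t$ and $\mathbb ED_t^{-2}=v_t^2/(m-2)$. Therefore
$$\mathcal R_m(\widehat U,W)\le C\kappa_K\max_tv_t\sqrt{\frac{rT(d+T)}{m-2}}.$$
For $m\le2$, any output has risk at most $2\kappa_KT\max_t\|w_t\|$. Theorem 1(a) with epochs of length two gives the claim. ∎

## F PROOF OF THEOREM 3

The ratio of regrets is always at least one, so we may assume that the target ratio exceeds any fixed constant. Take $\sigma=1$ and write $\kappa=\kappa_K$.

### F.1 Common structure

The first $m\le T/2$ tasks are *helpers*. The others are *weak*, with $w_t=\epsilon s\,e_d$ for a common uniform sign $s$. All tasks have the same law of arms, and either $d=1$ or this law is rotation invariant. Let
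$$\Delta=\mathbb E\Big[\max_{x\in\mathcal D}\langle x,e_d\rangle-\min_{x\in\mathcal D}\langle x,e_d\rangle\Big]>0.$$
Each construction will have three properties.

1. Under the greedy policy, the laws of the $N$-round history given $s=1$ and $s=-1$ are at total variation distance at most $1/2$.
2. Some way of playing the helpers estimates $s$ with error probability at most $e^{-cj}$ after $j$ rounds.
3. $Nm\max_{t\le m}\|w_t\|\le CT\epsilon$.

In a weak task, the conditional regret of any choice is at least $\epsilon\Delta$ times the smaller of the two posterior probabilities of $s$. By property 1, the greedy regret is at least $N(T-m)\epsilon\Delta/4$.

A competitor can play the helpers as in property 2 and use its estimate of $s$ in the weak tasks. By property 3, its regret is at most
$$Nm\Delta\max_{t\le m}\|w_t\|+T\epsilon\Delta\sum_{j\ge0}e^{-cj}\le CT\epsilon\Delta.$$
The optimal regret is positive because of the first round. So the ratio is at least $cN$.

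We use two elementary estimates. In each round, the weak tasks contribute at most
$$CT\epsilon^2(B^2+\log K)\tag{12}$$
to the Kullback–Leibler divergence between the two signs. Also, given $j$ observations $sa_i+\mathcal N(0,1)$ with known i.i.d. $a_i$, the likelihood ratio test has error probability
$$\mathbb E\,\Phi(-\|a\|)\le\big(\mathbb Ee^{-a_1^2/2}\big)^j.\tag{13}$$

### F.2 The ratio $\log K$ for Gaussian arms

Let $\Lambda_1=\log K$, $d=2$ and $m=1$. Set
$$w_1=(1,s/\kappa),\qquad\epsilon=\frac1{\Lambda_1\sqrt T},\qquad N=\lfloor c_0\Lambda_1\rfloor,$$
with $c_0$ a small absolute constant. Property 3 follows from $T\ge\Lambda_1^4$.

Every posterior mean of $w_1$ has a direction $(u^{(1)},u^{(2)})$ with $|u^{(2)}|\le1/\kappa$. The second coordinate of the greedy arm is distributed as
$$u^{(2)}\xi+u^{(1)}g,\tag{14}$$
where $\xi$ is a maximum of $K$ standard normal variables and $g$ is an independent standard normal variable. Its second moment is at most 3. With (12), the chain rule bounds the divergence between the two signs by $CN/\Lambda_1$. Pinsker's inequality gives property 1.

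The competitor selects the helper's arm with the largest second coordinate. Then $a_1=\xi/\kappa$, which exceeds $1/2$ with probability at least $1/2$. So (13) gives property 2.

### F.3 The ratio $\min\{K,\log T/\log\log T\}$ for Gaussian arms

Call this quantity $\Lambda_2$. By F.2 we may assume $\log K\le\Lambda_2$. Let $d=2$ and set
$$m=\lceil\Lambda_2^{\Lambda_2/4}\rceil\le2T^{1/4},\qquad A=\Lambda_2^2,\qquad N=\lfloor\Lambda_2/24\rfloor,\qquad\epsilon=\frac1{\sqrt T\log^2T}.$$
The helpers have $w_t=A(\kappa,s_t)$ with independent uniform signs $s_t$, and $s=\prod_{t\le m}s_t$. Property 3 holds because its left side is at most $CT^{1/4}\log^4T$.

In each helper, the competitor selects the arm whose second coordinate is largest in absolute value. This absolute value is below $1/\Lambda_2$ with probability at most $\Lambda_2^{-K}$. Thus
$$\mathbb Ee^{-a_1^2/2}\le e^{-\Lambda_2^2/2}+\Lambda_2^{-K}\le\frac1{2m}.$$
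By (13), after $j\ge1$ rounds all the signs are estimated correctly, except with probability $m(2m)^{-j}\le2^{-j}$. This is property 2.

For the greedy policy, (14) again describes the second coordinate of a helper's arm. We have $u^{(1)}\in[1/2,1]$, and $|u^{(2)}\xi|\le2$ with probability at least $1/2$. So, given any past, this coordinate has density at least $c$ on $[-1,1]$. When it lies in $[-1/A,1/A]$, the reward means under $s_t=\pm1$ differ by at most 2. The two conditional laws of the helper's decision set and reward therefore have a common part of mass at least $c/A\ge q:=\Lambda_2^{-3}$.

We can thus generate the process with independent coins of bias $q$, one for each helper and round, independent of the signs. When a coin succeeds, the observation is drawn from the normalized common part, which does not depend on $s_t$. Except with probability $\exp(-mq^N)\le1/4$, some helper $t^*$ has successful coins in all $N$ rounds.

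Condition on such coins and on $(s_t)_{t\ne t^*}$. These are jointly independent of $s$. The two values of $s$ now give transition laws which differ only in the weak tasks. By (12), the resulting divergence is at most $CN\log K/\log^4T\le1/8$. Pinsker's inequality bounds the conditional total variation distance by $1/4$, and property 1 follows.

Together, F.2 and F.3 prove part (a).

### F.4 The ratio $B^2\log K$

Let $d=1$ and $m=1$. One arm has mean $-B$. The other $K-1$ arms have mean $-\kappa_{K-1}$, which is allowed because $\kappa_{K-1}\le\sqrt{2\log K}\le B$. With $\Lambda_0=B^2\log K$, set
$$w_1=1+\frac s{2B},\qquad\epsilon=\frac1{\Lambda_0\sqrt T},\qquad N=\lfloor c_0\Lambda_0\rfloor.$$
Property 3 follows from $T\ge\Lambda_0^4$.

Since $w_1>0$, the greedy policy always selects the helper's largest arm $\zeta$. Let $\xi_K$ be the maximum of all $K$ perturbations, and $\xi_{K-1}$ the maximum over the $K-1$ arms with equal means. Then
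$$\xi_{K-1}-\kappa_{K-1}\le\zeta\le\xi_K-\kappa_{K-1}.$$
The increments $\kappa_K-\kappa_{K-1}=\int\Phi^{K-1}(1-\Phi)$ decrease with $K$, and $\kappa_1=0$. So $\kappa_K-\kappa_{K-1}\le\kappa_K/(K-1)$, and (F4) gives $\mathbb E\zeta^2\le C/\log K$.

The helper thus contributes divergence $\mathbb E\zeta^2/(2B^2)\le C/\Lambda_0$ per round. By (12), the weak tasks also contribute at most $C/\Lambda_0$. Pinsker's inequality gives property 1.

The competitor selects the helper's smallest arm, which is at most $-B$ with probability at least $1/2$. On that event $|a_1|\ge1/2$, so (13) gives property 2. This proves part (b). ∎
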